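\documentclass[journal, onecolumn, 11pt]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\usepackage[top=1in, bottom=1in, left=0.75in, right=0.75in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\va}{\boldsymbol{a}}
\newcommand{\vh}{\boldsymbol{h}}
\newcommand{\vl}{\boldsymbol{l}}
\newcommand{\vr}{\boldsymbol{r}}
\newcommand{\vs}{\boldsymbol{s}}
\newcommand{\vu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vz}{\boldsymbol{z}}
\newcommand{\vA}{\boldsymbol{A}}
\newcommand{\vB}{\boldsymbol{B}}
\newcommand{\vF}{\boldsymbol{F}}
\newcommand{\vK}{\boldsymbol{K}}
\newcommand{\vQ}{\boldsymbol{Q}}
\newcommand{\vT}{\boldsymbol{T}}
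\newcommand{\vPi}{\boldsymbol{\Pi}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\capy}{{\rm Cap}}
\newcommand{\wt}{{\rm wt}}
\newcommand{\rgv}{R_{\rm GV}}
\newcommand{\rmr}{R_{\rm MR}}
\newcommand{\rall}{R_{\rm all}}
\newcommand{\etal}{{\em et al.}}
\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}

\title{Limits on Evaluating the Gilbert-Varshamov Bound and Its Improvements for Constrained Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goyal and Kiah (2024) evaluate the Gilbert-Varshamov (GV) bound of a constrained system with $M$ states, and its improvement by Marcus and Roth (GV-MR), by iterating a matrix of order $\binom{M+1}{2}$. In this work, we show how far such procedures can be improved. Under the orthogonal vectors hypothesis, no algorithm with running time $O(M^{2-\eta})$, $\eta>0$, computes $O(\log M)$ bits of {\em any} number between the GV bound and the optimal code rate, when the relative distance may be polynomially small in $M$. For the GV and GV-MR bounds themselves, this holds at every fixed relative distance in $(0,1/2)$. On graphs with primitivity index $M^{o(1)}$, both the exponent and the precision are sharp for the GV bound: randomized algorithms compute $M^{o(1)}$ bits in time $M^{2+o(1)}$, and $o(\log M)$ bits in time $M^{1+o(1)}$. We then show that it is NP-hard to approximate the Marcus-Roth bound within $1/M$ once the set of edges with prescribed frequency is also optimized. Finally, we prove unconditionally that for a runlength constraint with any number $M\ge4$ of states, no smaller matrix of rational functions has the required eigenvalue.
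\end{abstract}

\section{Introduction}

Constrained codes keep error-prone patterns out of the data written to magnetic, optical and DNA-based media (see \cite{MRS2001} for the general theory). The admissible words form a {\em constrained system}, which is described by a labelled graph with, say, $M$ states. When the codewords must also be at relative Hamming distance $\delta$, the optimal asymptotic rate is unknown, and the standard benchmark is the {\em Gilbert-Varshamov (GV) bound}.

Kolesnik and Krachkovsky \cite{KK1991} expressed this bound in terms of pairs of paths in the graph (see also \cite{GuFuja1993}). Marcus and Roth \cite{MR1992} then improved it by keeping only those words in which certain symbols occur with a prescribed frequency. For a long time, the bounds were computed only for graphs with a handful of states \cite{Winick1996}. Recently, Goyal and Kiah \cite{GK2024} gave numerical procedures for both and ran them on a graph with 120 states. They apply power iteration to a {\em reduced distance matrix} of order $\binom{M+1}{2}$, at a cost of $O(M^2)$ per iteration, and they remark that this matrix might admit further reduction. Since then, Mishra \etal{} \cite{Mishra2026} have derived related bounds by expurgating codes defined by a Markov chain, and have turned to sampling to estimate them on larger graphs.

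However, these works do not tell us whether the cost is inherent, and we know of no earlier lower bound on it. One may hope for three kinds of progress: a subquadratic algorithm, perhaps for a different and better bound; a procedure that also chooses the best frequencies to prescribe; and a smaller matrix.

In this paper, we prove a lower bound against each of them. The first and main one assumes a standard hypothesis of fine-grained complexity and concerns a precision of $O(\log M)$ bits at small relative distances. It applies to every valid bound that is at least as good as the GV bound, including bounds yet to be discovered, and to the optimal rate itself.

Our approach is as follows. We close the trellis of a block code into a primitive graph in a way that changes the bounds very little, so that it remains to design block codes. For the main result, we hide a single pair of close words in the code. If the pair is absent, the GV bound is large. If it is present, a sphere-packing argument pushes the optimal rate below that value. For NP-hardness, we work near the distance at which the rate vanishes. There the bound is governed by the pairwise correlations of the coordinates, and these can encode a cut in a graph. For the order of the matrix, we use Galois theory to prove that its characteristic polynomial is irreducible.

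The next section fixes notation, lists our results, and credits the earlier ideas on which they draw.

\section{Preliminaries}

Let $\Sigma=\{0,1\}$. We write $\log$ for the binary logarithm, $\mathbb{H}$ for the binary entropy function, $d_H$ for the Hamming distance and $\wt$ for the Hamming weight. As in \cite{GK2024}, a graph $\cG$ has edges $\cE$ labelled by $\Sigma$. It is {\em deterministic}, so the edges leaving a state have distinct labels. It is also {\em primitive}, so some power $\vA^D$ of its adjacency matrix $\vA$ is positive. The least such $D\ge1$ is the {\em primitivity index}. Throughout, $M$ is the number of states and $D$ is the primitivity index.

The constrained system $\cS$ consists of the labels of paths in $\cG$, and $\capy(\cS)$ is its capacity. We let $R(\delta)\triangleq\limsup_{k\to\infty}\frac1k\log A(k,\floor{\delta k};\cS)$, where $A(k,d;\cS)$ is the largest size of a code in $\cS$ with length $k$ and minimum distance at least $d$.

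To evaluate a number {\em to $b$ bits} is to find it with additive error at most $2^{-b}$. Algorithms may be randomized. They must succeed with probability $2/3$, which can be amplified by taking medians. We write $\vu\perp\vv$ when two binary words have disjoint supports.

\vspace{2mm}
\noindent{\bf Orthogonal vectors (OV) hypothesis}. For every $\eta>0$, there is a $c\ge 1$ such that no algorithm decides in time $O(N^{2-\eta})$ whether two given sets $U,V\subseteq\Sigma^m$ of size $N$, with $m=\lceil c\log N\rceil$, contain words $\vu\in U$ and $\vv\in V$ with $\vu\perp\vv$.
\vspace{2mm}

This hypothesis follows from the strong exponential time hypothesis for randomized algorithms \cite{Williams2005,IPZ2001}.

\subsection{Review of the GV and GV-MR Bounds}

Give each edge $e$ a weight $w(e)>0$, and let $\vA_\sigma$ be the weighted adjacency matrix of the edges labelled $\sigma$. For $0<y\le1$, the {\em distance matrix} is
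\[
\vT(y)\triangleq\vA_0\otimes\vA_0+\vA_1\otimes\vA_1+y\,(\vA_0\otimes\vA_1+\vA_1\otimes\vA_0).
\]
It is primitive because $\cG$ is. The {\em reduced distance matrix} $\vB(y)$ represents $\vT(y)$ on symmetric tensors. It has order $\binom{M+1}2$ and the same dominant eigenvalue. Let $\lambda(w)$ and $\Lambda(w,y)$ be the dominant eigenvalues of $\vA_0+\vA_1$ and $\vT(y)$, and define
\begin{equation}\label{eq:Rw}
R_w(\delta)\triangleq\sup_{0<y\le1}\left\{\delta\log y+\log\frac{\lambda(w)^2}{\Lambda(w,y)}\right\}.
\end{equation}
When no weights are mentioned, they are all one and we write $\Lambda(y)$. In this case, \eqref{eq:Rw} is the GV bound $\rgv(\delta)$.

Next, fix $\cP\subseteq\cE$, and let $w_x$ equal $x$ on $\cP$ and one elsewhere. Prescribing the frequency $p$ of the edges in $\cP$ gives the bound $R_\cP(\delta)\triangleq\sup_p\{2S(p)-\widetilde T(p,\delta)\}$ \cite{MR1992,GK2024}, where
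\[
S(p)=\inf_{x>0}\{\log\lambda(w_x)-p\log x\},\qquad
\widetilde T(p,\delta)=\inf_{x>0,\,0<y\le1}\{\log\Lambda(w_x,y)-2p\log x-\delta\log y\},
\]
and $p$ ranges over the values for which $S(p)$ is finite. Since $\log\lambda(w_x)$ is convex in $\log x$, we have $\sup_p\{S(p)+p\log x\}=\log\lambda(w_x)$. Exchanging the suprema therefore yields
\[
R_\cP(\delta)=\sup_{x>0}R_{w_x}(\delta).
\]
The {\em GV-MR bound} $\rmr(\delta)$ of \cite[Section~IV]{GK2024} is the case where $\cP$ consists of the edges labelled one. Other choices of $\cP$ appear in \cite[Section~V]{GK2024}. By the same computation with one variable per edge, prescribing the frequency of every edge gives $\rall(\delta)\triangleq\sup_wR_w(\delta)$. Thus,
\begin{equation}\label{eq:chain}
\rgv(\delta)\le\rmr(\delta)\le\max_{\cP\subseteq\cE}R_\cP(\delta)\le\rall(\delta)\le R(\delta).
\end{equation}
The last inequality is the usual expurgation argument. Indeed, two independent paths of length $k$, drawn in proportion to their weights, are within distance $\delta k$ with probability $O(y^{-\delta k}\Lambda(w,y)^k\lambda(w)^{-2k})$.

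\subsection{Our Contributions}

\begin{enumerate}[(A)]
\item In Section~\ref{sec:quadratic}, we assume the OV hypothesis and show that time $O(M^{2-\eta})$ does not suffice to evaluate any number in $[\rgv(\delta),R(\delta)]$ to $O(\log M)$ bits, where $\delta$ is polynomially small (Theorem~\ref{thm:any}). For $\rgv$ and $\rmr$, we prove the same at each fixed $\delta\in(0,1/2)$ (Theorem~\ref{thm:fixed}). Encoding each vector as a branch of an automaton comes from the lower bounds for intersection and ambiguity of automata due to Wehar \cite{Wehar2016} and Drabik \etal{} \cite{Drabik2025}. Quadratic lower bounds for high-precision kernel sums were given by Backurs \etal{} \cite{BIS2017}. These works do not concern code rates.

\item In Section~\ref{sec:np}, we show that for each fixed rational $\delta\in(0,1/2)$, approximating $\max_\cP R_\cP(\delta)$ or $\rall(\delta)$ within $1/M$ is NP-hard (Theorem~\ref{thm:np}). That the correlations of binary random variables can encode NP-hard problems is well known \cite{Pitowsky1991}.

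\item In Section~\ref{sec:order}, we show that the order $\binom{M+1}2$ is exactly optimal for the $(M-2,M-1)$-runlength constraint, for every $M\ge4$ (Theorem~\ref{thm:order}). This result needs no hypothesis.

\item In the Appendix, we show that the lower bounds in (A) are sharp for the GV bound when $D=M^{o(1)}$ (Theorem~\ref{thm:alg}). Here, we combine known sketching techniques \cite{CCF2004,Ahle2020,RR2020} and the eigenvalue algorithm of \cite{AJSS2019} with the structure of $\vT(y)$.
\end{enumerate}

\section{From Block Codes to Constrained Systems}\label{sec:block}

In this section, we describe the construction that underlies our three hardness results. For real functions $f,g$ on $\Sigma^n$ and $0<y\le1$, set
\[
\langle f,g\rangle_y\triangleq\sum_{\vx,\vx'}f(\vx)g(\vx')\,y^{d_H(\vx,\vx')},\qquad
\|f\|_y^2\triangleq\langle f,f\rangle_y,\qquad |f|\triangleq\sum_{\vx}f(\vx).
\]
We identify a code $X\subseteq\Sigma^n$ with its indicator function, so $\|X\|_y^2$ is its distance enumerator. Write $y=(1-\tau)/(1+\tau)$ with $0\le\tau<1$. Expanding $y^{d_H(\vx,\vx')}=\prod_i\frac{1+\tau(-1)^{x_i+x_i'}}{1+\tau}$ gives the MacWilliams identity
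\begin{equation}\label{eq:mw}
\|f\|_y^2=(1+\tau)^{-n}\sum_{I\subseteq\{1,\dots,n\}}\tau^{|I|}\hat f(I)^2,\qquad
\hat f(I)\triangleq\sum_{\vx}f(\vx)(-1)^{\sum_{i\in I}x_i}.
\end{equation}
Hence, $\|\cdot\|_y$ obeys the triangle inequality. It is also multiplicative under the product $(f\otimes g)(\vx\vx')=f(\vx)g(\vx')$. For nonzero $f\ge0$, the block analogue of \eqref{eq:Rw} is
\[
\rho_\delta(f)\triangleq\sup_{0<y\le1}\Phi_f(y),\qquad
\Phi_f(y)\triangleq\delta\log y+\frac1n\log\frac{|f|^2}{\|f\|_y^2}.
\]
Note that scaling $f$ does not change $\rho_\delta(f)$.

A {\em trellis} for $X$ is a deterministic labelled graph with layers $0,\dots,n$, with one initial state and one final state, whose paths between these two states spell $X$. Every state lies on such a path, and parallel edges are allowed. Suppose that $n\ge2$ and that some word of $X$ begins with $0$. For $\ell>1$ with $\ell\equiv1\pmod{2n}$, we build a graph $\cG(X,\ell)$ from the trellis as follows.
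\begin{itemize}
\item Merge the initial and final states into one state $v_0$.
\item Replace each edge with label $\sigma$ by a path of two edges with labels $\sigma$ and $1-\sigma$. Each word of $X$ now corresponds to a {\em short cycle} through $v_0$, of length $2n$ and with exactly $n$ ones.
\item From the state reached from $v_0$ by the label $0$, add a path of $\ell-1$ edges labelled $0$ back to $v_0$. This creates a {\em long cycle} with label $0^\ell$.
\end{itemize}
The result is deterministic and has no parallel edges. Since $2n$ and $\ell$ are coprime, there are closed paths at $v_0$ of every length at least $2n\ell$. So the graph is primitive with $D\le(2n+2)\ell$.

Given weights $w$ on $\cG(X,\ell)$, let $f_w(\vx)$ be the product of the weights along the short cycle of $\vx\in X$, and let $f_w$ vanish outside $X$.

\begin{proposition}\label{prop:transfer}
Let $\theta>0$ satisfy $\xi\triangleq2^{-\theta\ell/2}\le1/2$. The following hold for $\cG(X,\ell)$.
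\begin{enumerate}[(i)]
\item For all weights $w$, we have $R_w(\delta)\le\max\{\theta,\ \rho_\delta(f_w)/2+\xi\}$.
\item If $\log|X|\ge2n\theta$, then $\rgv(\delta)\ge\rho_\delta(X)/2-\xi$ and $\capy(\cS)\le(\log|X|)/(2n)+\xi$.
\item If deleting some edges of the trellis leaves the nonempty code $X'$, then $R_\cP(\delta)\ge\rho_\delta(X')/2$ for some $\cP$.
\end{enumerate}
\end{proposition}

To prove the proposition, we first relate the two eigenvalues to the block code.

\begin{lemma}\label{lem:renewal}
Write $f=f_w$, $\|f\|=\|f\|_{y^2}$, $\lambda=\lambda(w)$ and $\Lambda=\Lambda(w,y)$, and let $\omega$ be the product of the weights along the long cycle. Then
\begin{align}
|f|\lambda^{-2n}+\omega\lambda^{-\ell}&=1,\label{eq:a}\\
\|f\|\Lambda^{-n}+\omega\Lambda^{-\ell/2}&\ge1,\label{eq:b}\\
\|f\|^2\Lambda^{-2n}+\omega^2\Lambda^{-\ell}&\le1.\label{eq:c}
\end{align}
\end{lemma}

\begin{proof}
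Let $g_k$ assign to a word of length $k$ the weight of the closed path at $v_0$ that spells it, or zero if there is none. Splitting off the first cycle gives, for $k\ge\ell$,
\[
g_k=g_{2n}\otimes g_{k-2n}+\omega\,\{0^\ell\}\otimes g_{k-\ell}.
\]
Here $|g_{2n}|=|f|$, and $\|g_{2n}\|_y=\|f\|$ because all distances have been doubled. Now, $|g_k|$ and $\|g_k\|_y^2$ are diagonal entries of $(\vA_0+\vA_1)^k$ and $\vT(y)^k$. By primitivity, $|g_k|/\lambda^k$ and $\|g_k\|_y^2/\Lambda^k$ have positive limits. Summing the recursion over all words and letting $k\to\infty$ yields \eqref{eq:a}. In the same way, the triangle inequality yields \eqref{eq:b}. The two summands have a nonnegative inner product, and this yields \eqref{eq:c}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:transfer}]
We use $-\log(1-\xi)\le2\xi$ and $\delta\log y=\frac12\delta\log y^2$ throughout.

(i) Let $q=\Lambda/\lambda^2$. By \eqref{eq:a}, the Cauchy-Schwarz inequality and \eqref{eq:c},
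\[
1=\left(\frac{|f|q^n}{\|f\|}\cdot\|f\|\Lambda^{-n}+q^{\ell/2}\cdot\omega\Lambda^{-\ell/2}\right)^2\le\frac{|f|^2}{\|f\|^2}\,q^{2n}+q^\ell.
\]
If $\delta\log y-\log q>\theta$, then $q^\ell\le\xi$, and so $\delta\log y-\log q\le\Phi_f(y^2)/2+\xi$.

(ii) Here $f=X$ and $\omega=1$. Since $\|X\|^2\ge|X|$, it follows from \eqref{eq:a} and \eqref{eq:c} that both $\lambda$ and $\Lambda$ are at least $|X|^{1/(2n)}\ge2^\theta$. Then \eqref{eq:a} and \eqref{eq:b} give $\lambda^{2n}\le|X|/(1-\xi)$ and $\Lambda^n\le\|X\|/(1-\xi)$. Both claims follow.

(iii) Let $\cP$ consist of the edges of $\cG(X,\ell)$ that do not come from a surviving edge of the trellis, and take the weights $w_x$. Then $f\ge X'$ pointwise, so \eqref{eq:a} and \eqref{eq:c} give $\lambda^{2n}\ge|X'|$ and $\Lambda\ge1$. As $x\to0$, we have $f\to X'$ and $\omega\to0$, while \eqref{eq:b} gives $\Lambda^n\le\|f\|/(1-\omega)$. Hence, $R_\cP(\delta)\ge\Phi_{X'}(y^2)/2$ for every $y$.
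\end{proof}

\section{Quadratic Time Is Necessary}\label{sec:quadratic}

In this section, we prove the following two theorems.

\begin{theorem}\label{thm:any}
Assume the OV hypothesis. For every $\eta>0$, there is a constant $C$ such that no algorithm performs the following task in time $O(M^{2-\eta})$. Given a graph with $D\le\log^6M$, an integer $b\le C\log M$, and $\delta=2^{-b}$, return a number in
\[
\left[\rgv(\delta)-2^{-b},\ R(\delta)+2^{-b}\right].
\]
\end{theorem}

\begin{theorem}\label{thm:fixed}
Assume the OV hypothesis and fix $0<\delta<1/2$. For every $\eta>0$, there is a constant $C$ such that no algorithm evaluates $\rgv(\delta)$ to $C\log M$ bits in time $O(M^{2-\eta})$, even on graphs with $D\le\log^6M$. The same holds for $\rmr(\delta)$.
\end{theorem}

Let us first interpret these statements. Theorem~\ref{thm:any} covers every quantity in \eqref{eq:chain}. Thus, at this precision, no method can complete the whole computation polynomially faster than one power iteration of \cite{GK2024}. Moreover, for graphs with $D=M^{o(1)}$, Theorem~\ref{thm:alg} evaluates $\rgv(\delta)$ to $M^{o(1)}$ bits in time $M^{2+o(1)}$, and to $o(\log M)$ bits in time $M^{1+o(1)}$. So, in Theorem~\ref{thm:any} and in the GV case of Theorem~\ref{thm:fixed}, the exponent two cannot be raised and the precision cannot be lowered to $o(\log M)$ bits.

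In both proofs, we may assume that $\eta<1$. We take the constant $c$ that the OV hypothesis provides for $\eta/2$, and an instance $U,V\subseteq\Sigma^m$ with $N$ large. In time $N(\log N)^{O(1)}$, we construct graphs with $N\le M\le N(\log N)^{O(1)}$ and $D=O(m^5)$, and we show that $O(m)$ bits of precision decide the instance. An algorithm with running time $O(M^{2-\eta})$ then contradicts the hypothesis.

\subsection{Every Bound Between the GV Bound and the Optimal Rate}

Set $h=m+1$, $b=32h$ and $\delta=2^{-b}$. Let $\vz^{[b]}$ denote the word $\vz$ with each bit repeated $b$ times, and define
\[
X\triangleq\left\{0\,\vu\,(\vu\vz)^{[b]}:\vu\in U,\ \vz\in\Sigma^m,\ \vz\perp\vu\right\}\cup
\left\{1\,\vv\,(\vz\vv)^{[b]}:\vv\in V,\ \vz\in\Sigma^m\right\}.
\]
The length is $n=h+2mb\le64h^2$, and $3\le|X|\le4^h$. We obtain a trellis with $O(Nn)$ states by reading the first $h$ bits along a tree. Once these are read, each repeated bit is either forced or free, so every branch needs at most two states per layer.

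We use $\cG(X,\ell)$ with $\ell=4n(b+2)+1$, and we apply Proposition~\ref{prop:transfer} with $\theta=1/(2n)$. Then $\xi\le\delta/4$ and $D=O(m^5)$. Let $R_0\triangleq(\log|X|)/(2n)$. This number is easy to compute, as $|X|=N2^m+\sum_{\vu\in U}2^{m-\wt(\vu)}$.

\begin{lemma}\label{lem:no}
If there is no orthogonal pair, then $\rgv(\delta)\ge R_0-\frac32\delta$.
\end{lemma}

\begin{proof}
Within either half of $X$, the repeated part determines the word. A coincidence $\vu\vz=\vz'\vv$ between the halves would give $\vv=\vz\perp\vu$. Hence, $X$ has minimum distance at least $b$. At $y=1/4$, it follows that $\|X\|_y^2\le|X|(1+|X|4^{-b})\le|X|(1+\delta)$. Therefore, $\rho_\delta(X)\ge2R_0-2\delta-2\delta/n$, and Proposition~\ref{prop:transfer}(ii) completes the proof.
\end{proof}

\begin{lemma}\label{lem:yes}
If there is an orthogonal pair, then $R(\delta)\le R_0-\frac{15}4\delta$.
\end{lemma}

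\begin{proof}
If $\vu\perp\vv$, then $X$ contains both $\vx=0\vu(\vu\vv)^{[b]}$ and $\vx'=1\vv(\vu\vv)^{[b]}$. The labels of their short cycles are at distance at most $2h$.

Consider a code in $\cS$ with length $k\to\infty$ and minimum distance at least $\floor{\delta k}$, and represent each codeword by one path that spells it. The visits to $v_0$ cut a path into complete cycles and two end pieces of bounded length. Call a complete cycle a {\em slot} if it is the cycle of $\vx$ or of $\vx'$. Call two paths equivalent if they differ only in the contents of their slots. A class with $j$ slots is then a copy of $\Sigma^j$.

First, consider the classes with $j<\sqrt\delta\,k$. Each contains one path with $\vx$ in every slot. Apart from its end pieces, this path spells a word of the system built from $X\setminus\{\vx'\}$. By Proposition~\ref{prop:transfer}(ii), that system has capacity at most $R_0-1/(2n|X|)+\xi$. Moreover, $1/(2n|X|)\ge4^{-h}/(128h^2)\ge\sqrt\delta+4\delta$. So these classes together contain at most $2^{k(R_0-4\delta+\xi+o(1))}$ paths.

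Next, consider a class with $j\ge\sqrt\delta\,k$. Its codewords form a code in $\Sigma^j$ with minimum distance at least $\floor{\delta k}/(2h)$. Hence, the balls of radius $r=\floor{\delta k/(4h)}-1$ around them are disjoint, and the fraction of the class that lies in the code is at most
\[
\binom jr^{-1}\le\left(\frac rj\right)^r\le\delta^{r/2}=2^{-16hr}=2^{-4\delta k+o(k)}.
\]
By Proposition~\ref{prop:transfer}(ii), there are at most $2^{k(R_0+\xi+o(1))}$ paths in all. Adding the two contributions gives $R(\delta)\le R_0-4\delta+\xi$, as required.
\end{proof}

By Lemmas~\ref{lem:no} and~\ref{lem:yes}, the number returned is at least $R_0-\frac52\delta$ when there is no orthogonal pair, and at most $R_0-\frac{11}4\delta$ when there is one. Since $b=O(m)$, Theorem~\ref{thm:any} follows.

\subsection{Fixed Relative Distance}

For fixed $\delta$, we compare two systems instead. Write $\vz\le\vu$ when the support of $\vz$ lies in that of $\vu$. For $\sigma\in\Sigma$, let $Y^\sigma\triangleq Y_U\cup Y_V^\sigma$, where
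\[
Y_U\triangleq\{0\,\vu\,\vz\,0:\vu\in U,\ \vz\le\vu\},\qquad
Y_V^\sigma\triangleq\{1\,\vv\,\vz\,a:\vv\in V,\ \vz\le\vv,\ a=\wt(\vz)+\sigma\bmod2\}.
\]
The two codes have length $m'=2m+2$ and equal size. Each has a trellis with $O(Nm)$ states, since a branch need only remember a parity.

\begin{lemma}\label{lem:diff}
We have that
\[
\|Y^0\|_y^2-\|Y^1\|_y^2=2y(1-y)\sum_{\vu\in U,\ \vv\in V,\ \vu\perp\vv}y^{d_H(\vu,\vv)}(1+y)^{\wt(\vu)}(1-y)^{\wt(\vv)}.
\]
\end{lemma}

\begin{proof}
Flipping the last bit maps $Y_V^0$ isometrically onto $Y_V^1$. So the difference equals
\[
2\langle Y_U,Y_V^0-Y_V^1\rangle_y=2y(1-y)\sum_{\vu,\vv}y^{d_H(\vu,\vv)}\sum_{\vz\le\vu,\ \vz'\le\vv}(-1)^{\wt(\vz')}y^{d_H(\vz,\vz')}.
\]
The inner sum factors over the coordinates. The $i$th factor is $1$, $1+y$, $1-y$ or $0$ when $(u_i,v_i)$ is $(0,0)$, $(1,0)$, $(0,1)$ or $(1,1)$, respectively.
\end{proof}

\begin{example}
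Let $m=1$ and $U=V=\{1\}$. Then $Y^0=\{0100,0110,1100,1111\}$ and $Y^1=\{0100,0110,1101,1110\}$, and both have the distance enumerator $4+4y+6y^2+2y^3$. If we change $U$ to $\{0\}$, then $Y_U=\{0000\}$ and the enumerators differ by $2y^2(1-y)^2$. \hfill$\blacksquare$
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
The function $\Phi(y)=\delta\log y+\log\frac2{1+y}$ has maximum $g=1-\mathbb{H}(\delta)>0$. It vanishes at $y=1$ and tends to $-\infty$ as $y\to0$. Hence, there is a $\beta>0$, depending only on $\delta$, such that $\Phi(y)\ge g/2$ implies $y(1-y)\ge\beta$.

Let $n=\lceil4/g\rceil m'$ and $X^\sigma=Y^\sigma\times\Sigma^{n-m'}$. Then
\[
\Phi_{X^\sigma}(y)-\Phi(y)=\frac1n\left(\log\frac{|Y^\sigma|^2}{\|Y^\sigma\|_y^2}-m'\log\frac2{1+y}\right).
\]
Both terms in the parentheses lie in $[0,m']$, so this difference is at most $g/4$ in absolute value. Therefore, $\rho_\delta(X^\sigma)\ge3g/4$, and the maximizer $y^*$ of $\Phi_{X^0}$ satisfies $y^*(1-y^*)\ge\beta$.

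If there is no orthogonal pair, then $\rho_\delta(X^0)=\rho_\delta(X^1)$ by Lemma~\ref{lem:diff}. Otherwise, the lemma gives $\|Y^0\|_{y^*}^2-\|Y^1\|_{y^*}^2\ge\beta^{m+1}$, while $\|Y^1\|_{y^*}^2\le4^{m'}$. Since $\log(1+t)\ge t$ on $[0,1]$,
\[
\rho_\delta(X^1)-\rho_\delta(X^0)\ge\Phi_{X^1}(y^*)-\Phi_{X^0}(y^*)\ge\Delta\triangleq\frac{\beta^{m+1}}{4^{m'}n}=2^{-O(m)}.
\]

Now, apply Proposition~\ref{prop:transfer} to $\cG(X^\sigma,\ell)$ with $\theta=g/4$, choosing $\ell=O(m)$ so that $\xi\le\Delta/20$. Part (ii) applies because $(\log|X^\sigma|)/n\ge\rho_\delta(X^\sigma)\ge2\theta$. All short cycles contain the same number of ones, so the weights that define $\rmr$ make $f_w$ a multiple of $X^\sigma$. Hence, parts (i) and (ii) give
\[
\rho_\delta(X^\sigma)/2-\xi\le\rgv(\delta)\le\rmr(\delta)\le\rho_\delta(X^\sigma)/2+\xi.
\]
Evaluate either bound on both graphs with error at most $\Delta/20$. The two answers differ by at most $\Delta/5$ if there is no orthogonal pair, and by at least $3\Delta/10$ otherwise.
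\end{proof}

\begin{remark}
These are worst-case results, and they do not exclude faster methods for particular families of constraints. Also, we do not know whether Theorem~\ref{thm:any} holds for fixed $\delta$.
\end{remark}

\section{Optimizing Marcus and Roth's Improvement Is NP-Hard}\label{sec:np}

The procedures of \cite{GK2024} treat one given set $\cP$. In this section, we show that unless ${\rm P}={\rm NP}$, no deterministic polynomial-time procedure optimizes over $\cP$, or over all edge frequencies, to within $1/M$.

\begin{theorem}\label{thm:np}
Fix a rational $\delta$ with $0<\delta<1/2$. Given a graph $\cG$, it is NP-hard to return a number in
\[
\left[\max_{\cP\subseteq\cE}R_\cP(\delta)-\frac1M,\ \rall(\delta)+\frac1M\right].
\]
\end{theorem}

We reduce from the NP-complete problem \cite{GJS1976} of deciding whether a simple graph $\Gamma$, with $m$ vertices and $e$ edges, has a cut of size at least $k$, where $1\le k\le e$. By adding isolated vertices, we may assume that $m$ is large. In this section, we write a bit $\sigma$ as the sign $(-1)^\sigma$. We let $\Gamma_{uv}$ be one if $uv$ is an edge and zero otherwise.

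Let $J$ be the least power of two with $J\ge2m^2$, and let $K=J^2$. Take $m$ distinct columns of the Sylvester-Hadamard matrix of order $J$, index them by the vertices, and make $J$ copies of this array. For $i\le e$, if the $i$th edge is $uv$, overwrite column $v$ of the $i$th copy with column $u$. Stacking the copies gives rows $\va_0,\dots,\va_{K-1}\in\{\pm1\}^m$, where $\va_0$ is the all-ones row and
\begin{equation}\label{eq:corr}
\sum_{j=0}^{K-1}a_{ju}a_{jv}=J\,\Gamma_{uv}\qquad\text{for }u\ne v.
\end{equation}
Next, let the {\em tags} $\vh_0,\dots,\vh_{K-1}$ be the rows of the Sylvester-Hadamard matrix of order $K$ with its constant column deleted. Our code has length $n=K-1+m$ and is given by
\[
X\triangleq\{(\vh_0,\vz):\vz\in\{\pm1\}^m\}\cup\{(\vh_j,\pm\va_j):1\le j<K\}.
\]
Its trellis reads the tag along a tree and has a separate path for each of the words $\pm\va_j$. After $\vh_0$, the sign $z_1$ leads into one of two disjoint chains of double edges. Thus, for any $\vz$, deleting suitable edges leaves the code
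\[
X_{\vz}\triangleq\{(\vh_0,\pm\vz)\}\cup\{(\vh_j,\pm\va_j):1\le j<K\}.
\]

For a probability distribution $\mu$ on $X$, let $L_i\triangleq\sum_{|I|=i}\hat\mu(I)^2$. Set $t_0=(eJ-4k+1)/J^3$ and $t_1=t_0+3/J^3$. Both lie in $[0,1]$.

\begin{lemma}\label{lem:cut}
If $\vz$ defines a cut of size at least $k$, then the uniform distribution on $X_{\vz}$ has $L_1=0$ and $L_2\le t_0$. If there is no such cut, then every distribution with support $X$ has $L_2\ge t_1-m^2\sqrt{L_1}$.
\end{lemma}

\begin{proof}
Let $\pi_j$ be the probability of the tag $\vh_j$, and let $c_{uv}$ be the probability that $z_u\ne z_v$ given the tag $\vh_0$. If $\pi$ is uniform, then by \eqref{eq:corr}, the coordinates of the vertices $u$ and $v$ have correlation $(J\Gamma_{uv}-2c_{uv})/K$. In this case, the pairs of vertices contribute to $L_2$ the amount
\[
Q=\frac1{J^4}\Big(eJ^2-4J\sum_{u<v}\Gamma_{uv}c_{uv}+4\sum_{u<v}c_{uv}^2\Big),\qquad\text{where }0\le4\sum_{u<v}c_{uv}^2\le J.
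\]

For the uniform distribution on $X_{\vz}$, all other coefficients with $|I|\in\{1,2\}$ vanish. This is because the tag columns are balanced and orthogonal, and the last $m$ coordinates are symmetric under negation given the tag. Hence, $L_1=0$ and $L_2=Q\le t_0$.

If every cut has size at most $k-1$, then $\sum_{u<v}\Gamma_{uv}c_{uv}\le k-1$ and so $Q\ge t_1$. By Parseval's identity, $K\sum_j(\pi_j-1/K)^2\le L_1$, and hence $\sum_j|\pi_j-1/K|\le\sqrt{L_1}$. So replacing the uniform distribution of the tags by $\pi$ changes each correlation by at most $\sqrt{L_1}$, and its square by at most $2\sqrt{L_1}$. Summing over the $\binom m2$ pairs proves the claim.
\end{proof}

The next lemma turns this gap in $L_2$ into a gap in the rate.

\begin{lemma}\label{lem:gap}
Let $0<\epsilon\le2n^{-5}$, $\delta'=(1-\epsilon)/2$ and $G(t)=\epsilon^2/(2+4t/n)$. In the first case of Lemma~\ref{lem:cut}, we have $\rho_{\delta'}(X_{\vz})\ln2\ge G(t_0)-O(\epsilon^2n^{-3})$. In the second case, we have $\rho_{\delta'}(\mu)\ln2\le G(t_1)+O(\epsilon^2n^{-3})$ for every $\mu$ with support $X$. The implied constants are absolute.
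\end{lemma}

\begin{proof}
By \eqref{eq:mw},
\[
\rho_{\delta'}(\mu)\ln2=\sup_{0\le\tau<1}\Big\{\phi(\tau)-\frac1n\ln\Big(1+\sum_{i\ge1}L_i\tau^i\Big)\Big\},\qquad
\phi(\tau)=\delta'\ln(1-\tau)+(1-\delta')\ln(1+\tau).
\]
Since $\phi(0)=0$ and $\phi'(\tau)=(\epsilon-\tau)/(1-\tau^2)$, we have $\phi(\tau)\le0$ for $\tau\ge2\epsilon$. So we may restrict the supremum to $\tau\le2\epsilon$, where $\phi(\tau)=\epsilon\tau-\tau^2/2+O(\epsilon^4)$. Observe that $G(t)$ is the maximum of $\epsilon\tau-\tau^2/2-t\tau^2/n$, and that it is attained in $[0,\epsilon]$.

In the first case, $L_i\le\binom ni$ gives $\sum_{i\ge1}L_i\tau^i\le t_0\tau^2+(n\tau)^3$. The claim follows because $n^2\epsilon^3=O(\epsilon^2n^{-3})$. In the second case, minimizing over $\sqrt{L_1}$ and using $m^4\le n$, we obtain
\[
\sum_{i\ge1}L_i\tau^i\ge L_1\tau+\big(t_1-m^2\sqrt{L_1}\big)\tau^2\ge t_1\tau^2-n\tau^3.
\]
So the logarithm is at least $t_1\tau^2-O(n\epsilon^3)$, and the claim follows.
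\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
Repeat every coordinate of $X$ exactly $n^4$ times, and append a constant string to reach the length $n'=\floor{n^5/(2\delta)}-1$. For large $n$, we have $n'\ge n^5$. Modify the trellis accordingly and call the new code $\bar X$. A function $f$ on $X$ corresponds to a function $\bar f$ on $\bar X$, and the substitution $y\mapsto y^{n^4}$ gives
\[
\rho_\delta(\bar f)=\frac n{n'}\,\rho_{\delta'}(f),\qquad\text{where }\delta'=\frac{\delta n'}{n^5}=\frac{1-\epsilon}2\ \text{ and }\ 2\delta n^{-5}\le\epsilon\le4\delta n^{-5}.
\]
Since $J^3\le n^{3/2}$, we have $G(t_0)-G(t_1)\ge\epsilon^2n^{-5/2}$, which dominates the errors in Lemma~\ref{lem:gap}. Define the threshold
\[
R_1\triangleq\frac{n}{2n'\ln2}\cdot\frac{G(t_0)+G(t_1)}2=\Theta(n^{-14}).
\]
As $(n/n')\epsilon^2n^{-5/2}=\Theta(n^{-33/2})$, the following hold for large $n$. If $\vz$ is a cut of size at least $k$, then $\rho_\delta(\bar X_{\vz})/2\ge R_1+n^{-17}$. If there is no such cut, then $\rho_\delta(\bar f)/2\le R_1-n^{-17}$ for every positive $f$ on $X$.

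Finally, let $\ell$ be the least admissible integer with $\ell\ge n^{19}$, and apply Proposition~\ref{prop:transfer} to $\cG(\bar X,\ell)$ with $\theta=n^{-18}$. This graph can be constructed in polynomial time, and it has $M\ge n^{19}$ and $\xi\le2^{-n/2}$. If the cut exists, part (iii) gives $\max_\cP R_\cP(\delta)-1/M>R_1$. Otherwise, part (i) gives $\rall(\delta)+1/M<R_1$. In both cases the margin is at least $n^{-18}$, so comparing the returned number with $R_1$ decides whether the cut exists.
\end{proof}

\section{The Order of the Reduced Distance Matrix Is Optimal}\label{sec:order}

In this section, we consider the $(M-2,M-1)$-runlength constraint. Its graph has the states $0,\dots,M-1$, an edge labelled $0$ from $i$ to $i+1$ for each $i<M-1$, and edges labelled $1$ from $M-2$ and from $M-1$ to $0$.

\begin{theorem}\label{thm:order}
Let $M\ge4$. For the $(M-2,M-1)$-runlength constraint, $\chi(t,y)\triangleq\det(t\boldsymbol{I}-\vB(y))$ is irreducible in $\mathbb{C}[t,y]$. Consequently, any square matrix with entries in $\mathbb{C}(y)$ that has $\Lambda(y)$ as an eigenvalue for infinitely many $y\in(0,1]$ has order at least $\binom{M+1}2$.
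\end{theorem}

Thus, while some graphs do allow a smaller matrix, no general reduction can save even one more row.

The characteristic polynomial of $\vA_0+z\vA_1$ is $t^M-z(t+1)$. Let $\lambda=\lambda_1,\lambda_2,\dots,\lambda_M$ be the roots of $\psi(t)=t^M-t-1$, where $\lambda>|\lambda_i|$ for $i\ge2$. We use the theorem of Osada \cite{Osada1987} that the Galois group of $\psi$ over $\mathbb{Q}$ is the full symmetric group $S_M$. Since $\vT(1)=\vA\otimes\vA$, the roots of $\chi(t,1)$ are the products $\lambda_i\lambda_j$ with $i\le j$.

\begin{lemma}\label{lem:distinct}
The products $\lambda_i\lambda_j$ with $i\le j$ are distinct.
\end{lemma}

\begin{proof}
Suppose that $\lambda_i\lambda_j=\lambda_k\lambda_l$ for different multisets $\{i,j\}$ and $\{k,l\}$. These must be disjoint. If $i=j$, an automorphism that sends $\lambda_i$ to $\lambda$ contradicts the dominance of $\lambda$. The case $k=l$ is the same. Otherwise, the transposition $(j\ l)$ gives $\lambda_i\lambda_l=\lambda_k\lambda_j$. Multiplying the two relations gives $\lambda_i^2=\lambda_k^2$, which we have just excluded.
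\end{proof}

\begin{lemma}\label{lem:nofactor}
No factor $P\in\mathbb{Z}[t,y]$ of $\chi$ satisfies $P(t,1)=\prod_i(t-\lambda_i^2)$.
\end{lemma}

\begin{proof}
Suppose that $P$ does. As $\Lambda(1)=\lambda^2$ is a simple root of $\chi(t,1)$, we have $P(\Lambda(y),y)=0$ near $y=1$. Hence, $\Lambda'(1)P_t(\lambda^2,1)=-P_y(\lambda^2,1)$ is an algebraic integer. We compute the two factors on the left.

Differentiating $P(t^2,1)=(-1)^M\psi(t)\psi(-t)$ gives $2\lambda P_t(\lambda^2,1)=(-1)^M\psi'(\lambda)\psi(-\lambda)$. Here, $\psi(-\lambda)$ equals $2\lambda$ for even $M$ and $-2$ for odd $M$. Since $\lambda$ is a unit, $P_t(\lambda^2,1)$ is a unit multiple of $\psi'(\lambda)$.

Next, let $\vl$ and $\vr$ be left and right dominant eigenvectors of $\vA$ with $\vl^T\vr=1$. Then $a\triangleq\vl^T\vA_1\vr$ is the derivative at $z=1$ of the dominant root of $t^M-z(t+1)$, so $a=\lambda^M/\psi'(\lambda)$. Likewise,
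\[
\Lambda'(1)=(\vl\otimes\vl)^T\,\vT'(1)\,(\vr\otimes\vr)=2a(\lambda-a).
\]
Therefore, $\psi'(\lambda)\Lambda'(1)=2\lambda^{M+1}-2\lambda^{2M}/\psi'(\lambda)$ is an algebraic integer, and so is $2/\psi'(\lambda)$. Taking norms, we find that the discriminant of $\psi$ divides $2^M$. But its absolute value is $M^M+(-1)^M(M-1)^{M-1}>2^M$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
Factor $\chi$ over $\overline{\mathbb{Q}}$ into irreducible polynomials that are monic in $t$. By Lemma~\ref{lem:distinct}, setting $y=1$ partitions the multisets $\{i,j\}$ among the factors. Field automorphisms permute the factors, so $S_M$ permutes the parts.

Suppose that no part contains both a multiset $\{i,i\}$ and a multiset $\{j,k\}$ with $j\ne k$. Then the product $P$ of the factors whose parts consist of multisets $\{i,i\}$ is fixed by every automorphism. So $P$ has rational coefficients, and these are integers by Gauss's lemma. This contradicts Lemma~\ref{lem:nofactor}.

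Hence, some part contains both $\{i,i\}$ and $\{j,k\}$ with $j\ne k$. It is preserved by every permutation that fixes $i$. It is also preserved by a transposition that moves $i$: we take $(j\ k)$ if $i\in\{j,k\}$, and otherwise $(i\ l)$ with $l\notin\{i,j,k\}$, which exists since $M\ge4$. These permutations generate $S_M$, so the part contains all multisets. Thus, $\chi$ is irreducible over $\overline{\mathbb{Q}}$, and hence over $\mathbb{C}$.

For the last claim, take the resultant in $t$ of $\chi$ and the characteristic polynomial of the given matrix. It is a rational function of $y$ with infinitely many zeros, so it vanishes identically. By Gauss's lemma, $\chi$ is irreducible in $\mathbb{C}(y)[t]$, and therefore it divides that characteristic polynomial.
\end{proof}

\appendices
\section{Matching Algorithms for the GV Bound}

In this appendix, all weights are one, $b\ge1$, and $\delta\in[0,1]$ is given with $O(b)$ bits.

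\begin{theorem}\label{thm:alg}
Given $\cG$, an upper bound $D$ on its primitivity index, $\delta$ and $b$, randomized algorithms evaluate $\rgv(\delta)$ to $b$ bits
\begin{enumerate}[(i)]
\item in time $M\cdot(D2^b)^{O(1)}$, and
\item in time $M^{2+o(1)}\cdot(Db)^{O(1)}$.
\end{enumerate}
\end{theorem}

For part (i), we never form the distance matrix. Set $\vA_\pm=\vA_0\pm\vA_1$ and observe that
\begin{equation}\label{eq:split}
\vT(y)=\frac{1+y}2\left(\vA_+\otimes\vA_++\frac{1-y}{1+y}\,\vA_-\otimes\vA_-\right).
\end{equation}
We run a power iteration with both $\vA_+$ and $\vA_-$, and after each step we compress the result with the CountSketch of \cite{CCF2004}. The idea of sketching a tensor one factor at a time is taken from \cite{Ahle2020,RR2020}.

\vspace{2mm}
\noindent{\bf Procedure 1 (Sketched power iteration)}.

\noindent{\sc Input}: Matrices $\vA_0$ and $\vA_1$, and the numbers $D$, $\delta$ and $b$\\[1mm]
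\noindent{\sc Output}: $\rgv(\delta)$ to $b$ bits
\begin{enumerate}[(1)]
\item Set $k=2^{b+3}$, $n=28D2^b$ and $r=64n$. For $0\le j\le k$, let $y_j=(k^2-j^2)/(k^2+j^2)$.
\item For each $j<k$, set $\vK_+=k\vA_+$ and $\vK_-=j\vA_-$. Let $E_j$ be the median of $O(b)$ independent runs of the following.
\begin{itemize}
\item Let $\vQ_0$ be the $M\times r$ matrix whose first column is the all-ones vector $\one$ and whose other columns are zero.
\item For $t=1,\dots,n$, set $\vQ_t=[\vK_+\vQ_{t-1},\ \vK_-\vQ_{t-1}]\,\vPi_t$. Here, $\vPi_t$ is a fresh random $2r\times r$ matrix. Each row independently has one nonzero entry, which is a uniform sign in a uniform position.
\item Report $\frac1n\log\|\one^T\vQ_n\|_2^2-\log(k^2+j^2)$.
\end{itemize}
\item Return $\max_{j<k}\{\delta\log y_j+E_0-E_j\}$.
\end{enumerate}

To analyze the procedure, let $Z_n(y)$ be the sum of the entries of $\vT(y)^n$.

\begin{lemma}\label{lem:Z}
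We have $\Lambda(y)^n\le Z_n(y)\le2^{6D}\Lambda(y)^n$. Furthermore, $\Lambda(y)/(1+y)$ is nonincreasing on $(0,1]$.
\end{lemma}

\begin{proof}
The lower bound holds for every nonnegative matrix. Let $X_{uv}$ be the set of labels of the paths of length $n$ from $u$ to $v$, so that $Z_n(y)=\|\sum_{u,v}X_{uv}\|_y^2$. Appending a fixed path of length $D$ from $v$ to $u$ shows that $\|X_{uv}\|_y^2$ is at most a diagonal entry of $\vT(y)^{n+D}$. Hence, $\|X_{uv}\|_y^2\le\Lambda(y)^{n+D}\le4^D\Lambda(y)^n$. The triangle inequality and $M\le2^D$ now give the upper bound.

By \eqref{eq:split}, $Z_n(y)/(1+y)^n$ is a polynomial in $(1-y)/(1+y)$ whose coefficients are sums of squares. So it is nonincreasing in $y$, and we take $n$th roots and let $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
(i) Fix $j$. For a string $\vs$ of signs, let $\vK_{\vs}$ be the corresponding product of the matrices $\vK_\pm$, and define
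\[
W_t\triangleq\sum_{\vs\in\{+,-\}^{n-t}}\|\one^T\vK_{\vs}\vQ_t\|_2^2.
\]
Then $W_n=\|\one^T\vQ_n\|_2^2$, and \eqref{eq:split} gives $W_0=(k^2+j^2)^nZ_n(y_j)$.

Let $\vF$ be the matrix with rows $\one^T\vK_{\vs}[\vK_+\vQ_{t-1},\ \vK_-\vQ_{t-1}]$ for $\vs\in\{+,-\}^{n-t}$, and let $\vF_1,\dots,\vF_{2r}$ be its columns. Then $W_{t-1}$ and $W_t$ are the squared Frobenius norms of $\vF$ and $\vF\vPi_t$. So, given $\vQ_{t-1}$, the variable $W_t$ has mean $W_{t-1}$ and variance $\frac4r\sum_{i<i'}(\vF_i^T\vF_{i'})^2\le\frac2rW_{t-1}^2$. It follows that $W_n/W_0$ has mean one and variance at most $(1+2/r)^n-1<1/16$. By Chebyshev's inequality, it lies in $[1/2,2]$ with probability at least $3/4$. After taking medians and applying Lemma~\ref{lem:Z}, we have with probability at least $2/3$ that
\[
|E_j-\log\Lambda(y_j)|\le7D/n=2^{-b-2}\qquad\text{for all }j<k.
\]
In particular, $E_0$ estimates $\log\Lambda(1)=2\capy(\cS)$.

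Now, if $y_{j+1}<y\le y_j$, then Lemma~\ref{lem:Z} gives $\Lambda(y_j)/\Lambda(y)\le(1+y_j)/(1+y_{j+1})\le1+2/k$. So restricting \eqref{eq:Rw} to the points $y_j$ loses at most $3/k$. The total error is at most $\frac78 2^{-b}$, which leaves room for rounding the logarithms. Finally, each row of $\vK_\pm$ has at most two nonzero entries. Hence, the procedure uses $O(kbnMr)$ operations on integers of $O(nb)$ bits.

(ii) We use the following result of Ahmadinejad \etal{} \cite[Theorem~1]{AJSS2019}. Given an irreducible nonnegative matrix with $N$ nonzero entries, one can find its dominant eigenvalue within a factor $1-\zeta$, with high probability, in time $N^{1+o(1)}$ up to polylogarithmic factors. These factors depend on $1/\zeta$, on the size of the entries, and on the ratios between the largest and smallest entries of the left and right dominant eigenvectors.

By Lemma~\ref{lem:Z}, restricting \eqref{eq:Rw} to $y\ge2^{-b-2}$ loses at most $2^{-b-1}$. For such $y$, the matrix $\vT(y)$ has at most $4M^2$ nonzero entries, and all entries of $\vT(y)^D$ lie in $[y^D,4^D]$. So the two ratios are at most $(4/y)^D=2^{O(Db)}$, and we can evaluate the objective function in \eqref{eq:Rw} to $O(b)$ bits within the stated time.

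This function is concave and $1$-Lipschitz in $\log y$, because $Z_n$ is a polynomial of degree at most $n$ with nonnegative coefficients. We maximize it with $O(b)$ rounds of ternary search. By concavity, each round lowers the maximum over the remaining interval by at most twice the evaluation error, so $O(b)$ bits per evaluation suffice.
\end{proof}

\end{document}
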